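# A Short Proof of the Inverse-Budget Variance Law in Assortment Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who learns by showing less profitable assortments pays for precision in forgone revenue. Zuo and Qin (2025) determined this price at small budgets. When the most profitable assortments leave some needed information missing, the best attainable variance constant is asymptotic to $L/\eta$ at budget $\eta$. A projected design problem determines both $L$ and the limiting division of the budget. We give a shorter, self-contained proof of their full theorem. The projected criterion equals the original criterion minimized over the number of cost-free offers, so the limit follows by writing one infimum in two stages. The argument needs no block matrices, Schur inversion, or limits of matrix inverses. It also shows that the convergence is monotone and that the remainder after $L/\eta$ is bounded.

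## 1. Introduction

### 1.1. Overview of the problem

A retailer can observe its most profitable display indefinitely without giving up revenue. Those sales may still say nothing about a product that is never shown. To evaluate that product, the retailer must send some customers to worse displays and decide which ones are worth their cost.

Zuo and Qin (2025) describe this decision through a frontier $F(\eta)$. It is the smallest worst-case variance constant, over a list of revenue comparisons, that can be reached with expected revenue loss at most $\eta$ per offer. Their main result, Theorem 2, identifies the limit of $\eta F(\eta)$ as $\eta\downarrow0$ and the limiting spending shares.

The difficulty is that the information matrix loses rank in the limit and may already be singular at positive budgets. The pseudoinverse is discontinuous where the rank changes. We avoid following the pseudoinverse by counting offers per unit of budget. The objective then no longer depends on $\eta$, and lowering $\eta$ only relaxes a cap on the number of offers.

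### 1.2. Related Literature

The only earlier proof we know is that of Zuo and Qin (2025). They first show that $L$ is finite by a range argument and obtain the lower bound from a variational formula. For the upper bound, they write the information matrix of a mixture design in block form and show that the null space of one block decouples. They then apply Schur inversion on the remaining subspace and pass to the limit in the inverses. We keep their lower-bound argument and their closing compactness argument. Our test designs, once normalized, are also their mixtures. The range argument and the entire block calculation are removed.

Unnormalized counts are familiar in linear bandits, where the asymptotic allocation problem allows unlimited pulls of optimal arms (Lattimore and Szepesvári 2017, Hao et al. 2020). Tirinzoni et al. (2020, Lemma 1) cap the total count in that problem and bound the resulting loss. Their criterion concerns identifying optimal arms, but the cap plays the same role as ours.

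In optimal design, Metelkina and Pronzato (2017) study the compromise between information and regret. Sagnol (2011, Proposition 4) reduces a semidefinite packing problem to the common null space of the constraints with zero right-hand side. This is a dual counterpart of the projection used here.

Our matrix tools are classical. Splitting a target among groups of observations goes back to Elfving (1952). The function $(A,b)\mapsto b^\top A^\dagger b$ is a support function and hence subadditive (Burke and Hoheisel 2015). The principle that infinitely weighted observations act as exact constraints is known from least squares (Albert 1972) and is closely related to shorted operators (Anderson and Trapp 1975). Proposition 1 below is a form of that principle. We prove every matrix fact from these sources that we use.

### 1.3. Contributions

This note makes two contributions.

First, we give *a shorter proof of the exact frontier theorem under its original assumptions*. Proposition 1 identifies the projected criterion as a partial minimum of the original one, using a single application of subadditivity. The limit and the finiteness of $L$ then follow together. Singular matrices need no separate treatment. The proposition also yields the free-inference characterization, so no result of Zuo and Qin is assumed.

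Second, the same proof gives *bounds at positive budgets*. The product $\eta F(\eta)$ is monotone, and Corollary 1 shows that $F(\eta)=L/\eta+O(1)$ with an explicit remainder. A two-product example attains the bound.

## 2. Assortment Experiments at a Fixed Demand Parameter

### 2.1. Offers, Costs, and Targets

We fix the demand parameter and omit it from the notation. Each assortment $S$ in a finite family $\mathcal S$ has a positive semidefinite Fisher information matrix $\mathcal I_S\in\mathbb R^{p\times p}$. Its opportunity cost $d_S\ge0$ is its expected revenue shortfall from the best assortment. The *free* and *costly* offers are

$$\mathcal O=\{S:d_S=0\},\qquad \mathcal D=\{S:d_S>0\}.$$

The set $\mathcal O$ is nonempty because some assortment maximizes revenue. Each revenue comparison $k$ in a finite nonempty set $\mathcal K$ has a gradient $g_k\in\mathbb R^p$. No other property of the choice model is used.

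### 2.2. Plans, Precision, and the Frontier

For $A\succeq0$, write

$$\phi(A,b)=\begin{cases}b^\top A^\dagger b,& b\in\operatorname{Range}(A),\\ +\infty,&\text{otherwise,}\end{cases}$$

where $A^\dagger$ is the Moore–Penrose pseudoinverse. A *plan* is a vector $x\in[0,\infty)^{\mathcal S}$ of possibly fractional offer counts. Its information, cost, and variance criterion are

$$M(x)=\sum_Sx_S\mathcal I_S,\qquad C(x)=\sum_Sx_Sd_S,\qquad V(x)=\max_{k\in\mathcal K}\phi(M(x),g_k).$$

Its *spending vector* is $s(x)=(d_Sx_S)_{S\in\mathcal D}$, whose entries sum to $C(x)$. An *allocation* is a plan whose counts sum to one. The oracle frontier is

$$F(\eta)=\inf\{V(q):q\text{ is an allocation and }C(q)\le\eta\},\qquad \eta\ge0.$$

## 3. The Oracle Frontier at Small Budgets

### 3.1. Missing Directions and Unlimited Free Offers

Let $M_{\mathcal O}=\sum_{S\in\mathcal O}\mathcal I_S$. The free offers carry no information in the subspace $W=\operatorname{Null}(M_{\mathcal O})$. Let $P$ be the orthogonal projection onto $W$, and put $h_k=Pg_k$. For $y\in[0,\infty)^{\mathcal D}$, define

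$$B(y)=\sum_{S\in\mathcal D}\frac{y_S}{d_S}\mathcal I_S,\qquad A(y)=PB(y)\big|_W,\qquad \Psi(y)=\max_{k\in\mathcal K}\phi(A(y),h_k).$$

Here $B(y)$ is the information bought by spending $y$, and $A(y)$ is its compression to $W$. The function $\Psi$ is the projected criterion of Zuo and Qin.

**Proposition 1 (Unlimited free offers).** *For every $y\ge0$,*

$$\Psi(y)=\inf\{V(x):x\ge0,\ s(x)=y\}.\tag{1}$$

*If $\Psi(y)<\infty$, there is a finite constant $\kappa(y)$ such that the plan $x^n$ with spending $y$ and count $n>0$ on each free offer satisfies*

$$V(x^n)\le\Psi(y)+\kappa(y)/n.\tag{2}$$

*Proof.* See Appendix A.2.

Each target splits into a part estimated from the paid offers and a remainder that the free offers can estimate. The first part contributes at most $\Psi(y)$ to the variance. The contribution of the remainder vanishes as free observations accumulate.

### 3.2. The Free and Costly Regimes

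The next two results are due to Zuo and Qin (2025) and carry the same numbers there.

**Theorem 1 (Free inference).** *$F(0)$ is finite if and only if $h_k=0$ for all $k$, that is, if and only if every $g_k$ lies in $\operatorname{Range}(M_{\mathcal O})$.*

*Proof.* See Appendix A.3.

For the costly regime, let $\mathcal Y=\{y\ge0:\sum_{S\in\mathcal D}y_S\le1\}$ be the set of budget shares, and put

$$L=\inf_{y\in\mathcal Y}\Psi(y),\qquad \mathcal Y^\star=\{y\in\mathcal Y:\Psi(y)=L\}.$$

**Theorem 2 (Exact frontier and limiting spending shares).** *Suppose that $F(0)=\infty$ and that $F(\bar\eta)<\infty$ for some $\bar\eta>0$.*

*(i) $\eta F(\eta)\to L$ as $\eta\downarrow0$.*

*(ii) $0<L<\infty$, the set $\mathcal Y^\star$ is nonempty, and the entries of each $y\in\mathcal Y^\star$ sum to one.*

*(iii) An optimal allocation exists at every budget. For any selection $q_\eta^\star$ of these, the shares $y_\eta=s(q_\eta^\star)/\eta$ satisfy*

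$$\operatorname{dist}(y_\eta,\mathcal Y^\star)\to0,\qquad C(q_\eta^\star)/\eta\to1\qquad\text{as }\eta\downarrow0.$$

*All accumulation points of $y_\eta$ lie in $\mathcal Y^\star$. If $\mathcal Y^\star=\{y^\star\}$, then $y_\eta\to y^\star$.*

*Proof.* See Appendix A.4.

At budget $\eta$, one unit of forgone revenue is spread over $1/\eta$ offers. Lowering $\eta$ gives the seller more free offers alongside that unit. In the limit they are unlimited, which is the situation described by Proposition 1.

### 3.3. Bounds at Positive Budgets

The following refinement is not needed for Theorem 2.

**Corollary 1 (Monotonicity and bounded remainder).** *Under the assumptions of Theorem 2, $\eta F(\eta)$ is nondecreasing in $\eta>0$. Fix $y^\star\in\mathcal Y^\star$ and let $t=\sum_{S\in\mathcal D}y_S^\star/d_S$. For $0<\eta<1/t$,*

$$\frac L\eta\le F(\eta)\le\frac L\eta+\frac{|\mathcal O|\,\kappa(y^\star)}{1-t\eta}.\tag{3}$$

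*Proof.* Monotonicity and the lower bound are contained in (EC.3) and (EC.4). For the upper bound, apply (2) with $y=y^\star$ and $n=(1/\eta-t)/|\mathcal O|$. Then $\eta x^n$ is an allocation of cost $\eta$, so $F(\eta)\le V(x^n)/\eta$. ∎

For example, take multinomial logit demand with two products, attractions $(3,1/3)$, unit revenues, and only singleton offers. The purchase probabilities are $3/4$ and $1/4$, so $\{1\}$ is free and $\{2\}$ costs $1/2$. In log-attraction coordinates, $\mathcal I_{\{i\}}=\frac3{16}e_ie_i^\top$, and the revenue difference between the offers has gradient $\frac3{16}(1,-1)$. Hence $V(q)=\frac3{16}(1/q_{\{1\}}+1/q_{\{2\}})$. For $0<\eta\le1/4$, the optimum has $q_{\{2\}}=2\eta$ and

$$F(\eta)=\frac{3}{32\eta}+\frac{3}{16(1-2\eta)}.$$

Here $L=3/32$, $t=2$, and the constant defined in Appendix A.2 is $\kappa(y^\star)=3/16$. The upper bound in (3) holds with equality.

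## 4. Conclusion

The coefficient $L$ is the limiting precision that one unit of forgone revenue can buy when revenue-maximizing offers are unlimited. Proposition 1 makes this statement exact, and the inverse-budget law follows by rescaling. The argument concerns the oracle frontier. The pilot-based implementation and minimax rates of Zuo and Qin are separate results that we have not revisited.

# Electronic Companion

## A. Proofs for the Oracle Frontier

### A.1. Variational Formula

For $A\succeq0$, we use the standard formula

$$\phi(A,b)=\sup_z\{2b^\top z-z^\top Az\}.\tag{EC.1}$$

If $b=Aa$, the expression in braces is $a^\top Aa-(z-a)^\top A(z-a)$, and both sides equal $a^\top Aa$. Otherwise some null vector $z$ of $A$ has $b^\top z>0$, and both sides are infinite.

As a supremum of linear functions of the pair $(A,b)$, the function $\phi$ is lower semicontinuous and subadditive:

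$$\phi(A+A',b+b')\le\phi(A,b)+\phi(A',b').\tag{EC.2}$$

It is also nonincreasing in $A$ and positive when $b\ne0$. For $c>0$, it satisfies $\phi(cA,b)=\phi(A,b)/c$.

Zuo and Qin define $F$ through the constraints $\left[\begin{smallmatrix}M(q)&g_k\\ g_k^\top&\tau\end{smallmatrix}\right]\succeq0$. Evaluating this form at the vectors $(z,-1)$ and using (EC.1) shows that these constraints say $V(q)\le\tau$. The two definitions of $F$ therefore agree.

### A.2. Unlimited Free Offers

*Proof of Proposition 1.* Write $B=B(y)$, and let $s(x)=y$. For $z\in W$, positive semidefiniteness gives $z^\top\mathcal I_Sz=0$ for every free $S$. Hence $z^\top M(x)z=z^\top A(y)z$ and $g_k^\top z=h_k^\top z$. Restricting the supremum in (EC.1) to $W$ gives $V(x)\ge\Psi(y)$.

For the reverse inequality, we may assume $\Psi(y)<\infty$. Then $w_k=A(y)^\dagger h_k\in W$ satisfies $PBw_k=Pg_k$ and $w_k^\top Bw_k=\phi(A(y),h_k)\le\Psi(y)$. The first equation says that

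$$g_k=Bw_k+r_k\qquad\text{with}\qquad r_k\in W^\perp=\operatorname{Range}(M_{\mathcal O}).$$

Thus $\kappa(y):=\max_k\phi(M_{\mathcal O},r_k)$ is finite. Since $M(x^n)=B+nM_{\mathcal O}$, inequality (EC.2) gives

$$\phi(M(x^n),g_k)\le\phi(B,Bw_k)+\phi(nM_{\mathcal O},r_k)\le\Psi(y)+\kappa(y)/n.$$

This proves (2), and letting $n\to\infty$ proves (1). ∎

### A.3. The Zero Budget

*Proof of Theorem 1.* The value $F(0)$ is finite exactly when some zero-cost plan has finite $V$, since we can add a free offer to such a plan and normalize it. By (1), this means $\Psi(0)<\infty$. Because $A(0)=0$, that holds exactly when every $h_k$ is zero. ∎

### A.4. The Small-Budget Limit and Spending Shares

*Proof of Theorem 2.* (i) Since $V(q/\eta)=\eta V(q)$, the substitution $x=q/\eta$ gives

$$\eta F(\eta)=\inf\Big\{V(x):x\ge0,\ s(x)\in\mathcal Y,\ \sum_Sx_S\le1/\eta\Big\}.\tag{EC.3}$$

The last constraint may be written as an inequality because filling a shortfall with a free offer leaves $s(x)$ unchanged and cannot increase $V$. As $\eta\downarrow0$, the feasible sets increase, and their union is $\{x\ge0:s(x)\in\mathcal Y\}$. Therefore, by (1),

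$$\eta F(\eta)\ \downarrow\ \inf_{y\in\mathcal Y}\ \inf_{x\ge0:\,s(x)=y}V(x)=\inf_{y\in\mathcal Y}\Psi(y)=L.\tag{EC.4}$$

(ii) By (EC.4), $L\le\bar\eta F(\bar\eta)<\infty$. The infimum is attained because $\Psi$ is lower semicontinuous and $\mathcal Y$ is compact. By Theorem 1, some $h_k$ is nonzero, so $\Psi>0$ everywhere and $L>0$. A minimizer with sum below one could be multiplied by some $c>1$ within $\mathcal Y$, giving the impossible value $L/c<L$.

(iii) Optimal allocations also exist by lower semicontinuity and compactness. We have $y_\eta=s(q_\eta^\star/\eta)\in\mathcal Y$, so (1) gives

$$\Psi(y_\eta)\le V(q_\eta^\star/\eta)=\eta F(\eta)\to L.$$

By lower semicontinuity, every accumulation point of $y_\eta$ lies in $\mathcal Y^\star$, and by (ii) its entries sum to one. Since $\mathcal Y$ is compact, it follows that $\operatorname{dist}(y_\eta,\mathcal Y^\star)\to0$ and $C(q_\eta^\star)/\eta=\sum_Sy_{\eta,S}\to1$. When $\mathcal Y^\star=\{y^\star\}$, the first limit says $y_\eta\to y^\star$. ∎
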